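# Audit, Then Bet: The Price of Relaxed Transitivity in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dueling Bandits Problem, a learner sees only the noisy outcomes of pairwise comparisons. When transitivity may fail by a factor $\gamma$, Beat-the-Mean has a high probability regret bound that scales as $\gamma^7$ and diverges when some bandit is nearly tied with the best. Let $H_\eta$ be the sum of the inverse gaps of the bandits whose gap exceeds $\eta$. For each integer $x\ge1$, we give an algorithm whose regret is, with high probability and for all $\eta\ge0$ at once,
$$\mathcal O\big(x^{3/2}\log(2x)\,H_\eta\log T+(1+\gamma/x)\,\eta T\big).$$
Taking $x=1$ and $\eta=0$ removes $\gamma$ and requires no transitivity. Taking $x\approx\gamma^{2/5}$ recovers the classical guarantee for absolute rewards within a factor $\tilde{\mathcal O}(\gamma^{3/5})$. We also prove a lower bound that matches this trade-off up to logarithmic factors for all $x\le\gamma^{4/7}$. In particular, the exponent $3/5$ is optimal.

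## 1. Introduction

Search and recommendation systems can often tell which of two strategies their users prefer, even when they cannot score either one. The Dueling Bandits Problem (Yue et al., 2009) models learning from such feedback. Because measured preferences are not perfectly consistent, Yue & Joachims (2011) allowed strong transitivity to fail by a factor $\gamma$. Their Beat-the-Mean algorithm has regret $\mathcal O((\gamma^7K/\epsilon_*)\log T)$ with high probability, where $\epsilon_*$ is the smallest gap to the best bandit. They left open how far the dependence on $\gamma$ can be improved.

A limitation of this bound, and of later gap-dependent bounds, is that nearly optimal bandits are charged the most. With absolute rewards this is unnecessary. One may pick any threshold $\eta$, pay $\log T/\Delta$ only for gaps $\Delta>\eta$, and pay $\eta T$ for all the rest (Auer & Ortner, 2010). Intransitive comparisons make such a guarantee harder to obtain. A poor bandit may lose only to the best one, and the best one may be hidden among many near ties.

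In this paper, we determine what this costs. Our algorithm, "Audit-then-Bet", satisfies a threshold bound in which $\gamma$ multiplies only the term $\eta T$. A parameter shifts the cost between the two terms, and balancing them puts a factor $\tilde{\mathcal O}(\gamma^{3/5})$ on each. We then show that no algorithm achieves a smaller exponent.

## 2. Related Work

Most work after Beat-the-Mean assumes only a Condorcet winner, that is, a bandit that beats all others. The closest result is that of Saha & Gaillard (2022), who bound the *expected* regret by $\mathcal O(\min\{H_0\log T,\sqrt{KT}\})$. The high probability bounds we know of contain terms quadratic in $K$ (Zoghi et al., 2014; Saha & Gaillard, 2022), depend on margins between suboptimal bandits (Zoghi et al., 2015), or ignore the gaps (Saha & Gupta, 2022). Komiyama et al. (2015) found the optimal coefficient of $\log T$ for a fixed instance as $T\to\infty$. We study finite horizons and do not improve that coefficient.

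Relaxed transitivity has also been studied for PAC selection (Falahatgar et al., 2017) and for replicable learning (Deb et al., 2026), where the regret bound scales as $\gamma^8$. A threshold bound can presumably be extracted from the analysis of Beat-the-Mean, with its high powers of $\gamma$. We know of no earlier threshold bound whose first term is free of $\gamma$, and of no earlier lower bound on the role of $\gamma$ in such bounds.

Our algorithm borrows several ideas. Its betting step is a form of mirror descent with the Tsallis regularizer (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021), run in self-play as in Ailon et al. (2014) and Saha & Gaillard (2022). Chen & Frazier (2017) treated duels as a gambler's ruin. Our audit uses the uniform opponents of Beat-the-Mean, and its tests resemble the quantile tests of Maiti et al. (2024). What we add is betting on whole matches, a rule for when to do so, and an analysis that charges only the bandits above the threshold.

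## 3. The Learning Problem

There are $K\ge2$ bandits $b_1,\dots,b_K$, which we identify with their indices. The learner does not know the indexing. At step $t$ it compares a pair $(i_t,j_t)$, possibly with $i_t=j_t$. Bandit $i$ beats $j$ with probability $1/2+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=-\epsilon_{j,i}\in(-1/2,1/2)$. We call $\epsilon_{i,j}$ a *margin* and $\Delta_k=\epsilon_{1,k}$ a *gap*. Throughout, bandit 1 is a Condorcet winner: $\Delta_k>0$ for $k\ge2$.

**Online Setting.** The regret after $T$ comparisons is
$$R_T=\frac12\sum_{t=1}^T(\Delta_{i_t}+\Delta_{j_t}).\tag{1}$$
Given $\eta\ge0$, bandit $k$ is **near** if $\Delta_k\le\eta$ and **far** otherwise. We write $H_\eta=\sum_{k\text{ far}}1/\Delta_k$. The threshold appears only in the analysis.

### 3.1. Modeling Assumptions

We call an instance **$\gamma$-relaxed**, for $\gamma\ge1$, if it meets the assumptions of Yue & Joachims (2011). These are a total order with $i\succ j\Leftrightarrow\epsilon_{i,j}>0$, and two properties of every triple $1\succ j\succ k$.

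**Relaxed Stochastic Transitivity.** $\gamma\Delta_k\ge\max\{\Delta_j,\epsilon_{j,k}\}$.

**Stochastic Triangle Inequality.** $\Delta_k\le\Delta_j+\epsilon_{j,k}$.

Our upper bound uses these properties only through the quantity
$$\lambda_\eta=\max\{\Delta_k-\epsilon_{j,k}:\ j\text{ near},\ 1\le k\le K\},\tag{2}$$
which measures how much worse a near bandit can fare than the best one. On every instance, $\lambda_\eta\ge0$ and $\lambda_0=0$.

## 4. Algorithm and Analysis

AUDIT-THEN-BET (Algorithm 1) takes a confidence level $\delta\in(0,1)$ and an integer $x\ge1$. It does not need $T$, $\gamma$ or $\eta$. Round $r$ uses the parameters
$$g=2^{-r},\quad L=\Big\lceil\log\frac{12K^2r^2}{\delta}\Big\rceil,\quad N=\Big\lceil\frac{8\log(100x)}{g^2}\Big\rceil,\quad M=\lceil24x^{3/2}L\rceil.\tag{3}$$
A **match** between two bandits consists of $N$ comparisons. A side wins the match, and the other loses it, if it takes more than $(1+g)N/2$ of them. Otherwise the match is drawn.

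**Algorithm 1** AUDIT-THEN-BET

1. Set $W\leftarrow\{1,\dots,K\}$. For $r=1,2,\dots$, while $|W|>1$, do Lines 2–6.
2. Repeat $M$ times: draw a uniform permutation $\pi$ of $W$, and let every $k\in W$ challenge $\pi(k)$ to a match. *//audit*
3. Raise the **alarm** if some $k$ won at least $M/(4x)$ of its own challenges.
4. Delete from $W$ every $k$ that lost more than $M/2$ of its own challenges.
5. If the alarm was raised, $W\leftarrow\text{BET}(W,\,xNL,\,\text{heavy})$.
6. Repeat $W\leftarrow\text{BET}(W,\,2^{24}L/g^2,\,\text{light})$ until a call returns at least half of its input.
7. Return the member of $W$. (If $W$ is ever empty, stop and return any bandit.)

**Algorithm 2** BET$(W,n,\text{mode})$

1. Set $m\leftarrow|W|$, $\theta\leftarrow1/(64\sqrt{Ln})$, $\alpha\leftarrow1/(288L)$, and $w_k\leftarrow1$ for $k\in W$. *//wealth*
2. For each of $nm$ **ticks**, do Lines 3–8.
3. Draw $i$ and $j$ independently, each equal to $k$ with probability $p_k=w_k^2/m$ and blank otherwise. If either is blank or $i=j$, end the tick.
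4. Compare $i$ and $j$ once. Let $X=1$ if $i$ wins and $X=-1$ otherwise.
5. Let $Z=0$. In heavy mode, with probability $1/N$, also play a match, and let $Z=1,-1,0$ according as $i$ wins, loses or draws.
6. Let $Y=\theta X+\alpha Z$. Set $w_i\leftarrow w_i+Y$ and $w_j\leftarrow w_j-Y$. *//bet*
7. Replace each positive $w_k$ by $1/(1/w_k+\nu)$, for the least $\nu\ge0$ that makes $\sum_kw_k^2\le m$. *//tax*
8. Set $w_k\leftarrow0$ whenever $w_k<1/4$. *//removal*
9. Return $\{k:w_k>0\}$.

The audit plays all bandits equally, so a few poor ones cost little. Betting concentrates play on successful bandits. This removes their victims quickly, but a successful bandit may itself be poor. A larger $x$ makes betting a smaller share of the run. Heavy betting reduces the bandits with gap at least $g$ to an $\mathcal O(1/x)$ share of its input, and it runs only when the audit detects many victims.

**Notation and terminology.** We add a subscript $r$ to the parameters (3) when needed. $W_r$ is the working set at the start of round $r$, and $m_r=|W_r|$. A bandit **survives** a call if the call returns it. The **far regret** is the part of (1) contributed by far bandits. Logarithms are natural, and $\mathcal O(\cdot)$ hides only universal constants. Proofs are deferred to the appendix. They rest on two observations.

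**Observation 1.** *On a $\gamma$-relaxed instance, $\lambda_\eta\le2\gamma\eta$.*

**Observation 2.** *If $\epsilon_{i,j}\ge g$, then $i$ wins a match against $j$ with probability at least $0.99$. If $\epsilon_{i,j}\le g/4$, it wins with probability at most $1/(100x)$.*

### 4.1. Online Setting

Once Algorithm 1 returns a bandit, we compare that bandit with itself forever.

**Theorem 1.** *On any instance with a Condorcet winner, with probability at least $1-\delta$, AUDIT-THEN-BET returns bandit 1 and satisfies, for all $T\ge1$ and $\eta\ge0$,*
$$R_T\le\eta T+\mathcal O\Bigg(x^{3/2}\log(2x)\sum_{k:\,\Delta_k>\eta}\frac1{\Delta_k}\log\frac{K\log(4/\Delta_k)}{\delta}+\frac{\lambda_\eta T}{x}\Bigg).\tag{4}$$

**Corollary 1.** *Let the instance be $\gamma$-relaxed, $T\ge K$ and $\delta=1/T$. With probability at least $1-1/T$,*
$$R_T=\mathcal O\Big(\min_{\eta\ge0}\big\{x^{3/2}\log(2x)\,H_\eta\log T+(1+\gamma/x)\,\eta T\big\}\Big).\tag{5}$$
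*In particular, the choices $x=1$ and $x=\lceil\gamma^{2/5}\rceil$ give, respectively,*
$$R_T=\mathcal O\Big(\min_\eta\{H_\eta\log T+\gamma\eta T\}\Big),\tag{6}$$
$$R_T=\mathcal O\Big(\gamma^{3/5}\min_\eta\{\log(2\gamma)\,H_\eta\log T+\eta T\}\Big).\tag{7}$$

At $\eta=0$, bound (6) removes the factors $\gamma^7$ and $\gamma^8$ from Theorem 1 and Corollary 1 of Yue & Joachims (2011). By (4), this case needs only a Condorcet winner, so it also gives the $\mathcal O(H_0\log T)$ rate of Saha & Gaillard (2022) with high probability.

Positive thresholds can gain much more. If $\gamma=1$, one gap is $1/4$ and the others are at most $1/T$, then their bound is of order $\sqrt{KT}$ while (6) is $\mathcal O(\log T)$. When $\gamma$ is large, (7) can improve on (6) by a further factor of nearly $\gamma^{2/5}$.

## 5. Evaluating the Trade-off

We now show that the two coefficients in (5) cannot be improved together.

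**Theorem 2.** *Let $\gamma\ge1$, and let $x\le\gamma^{4/7}$ and $q$ be positive integers. Let $K=q(\lceil x^{5/2}\rceil+x)$ and $T\ge Kx^{3/2}$. For every algorithm, even one that knows these parameters, there are a $\gamma$-relaxed instance with $K$ bandits and an $\eta>0$ such that*
$$\mathbf E[R_T]\ge2^{-20}\big(x^{3/2}H_\eta+(\gamma/x)\,\eta T\big).$$

The construction has a small set of strong bandits, each of which beats a $1/x$ share of the ordinary ones. If the best bandit is strong, a learner that avoids the strong set keeps playing its victims. If the best bandit is hidden among the ordinary ones, the strong set is costly, and the learner is slow to discover this.

Taking $q=1$ and $T=\mathcal O(x^4)$ makes $\log T=\mathcal O(\log 2x)$. Two conclusions follow, even for bounds that allow any fixed power of $\log T$. With $x=\lfloor\gamma^{2/5}\rfloor$, the exponent $3/5$ in (7) cannot be lowered. With $x$ a large constant, any bound whose first term is free of $\gamma$ must pay $\Omega(\gamma)$ on the second, as (6) does.

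## 6. Conclusion

We have shown that violations of transitivity need only affect the regret charged for near ties, and that matching the classical threshold bound costs a factor $\gamma^{3/5}$, up to logarithms. Our bounds differ by a factor $\log(2x)\log T$ in the first term, and the optimal trade-off for $x>\gamma^{4/7}$ remains open. The constants were chosen for ease of proof, and we have not evaluated the algorithm empirically.

## A. Extended Analysis

*Proof of Observation 1.* It suffices to show $\Delta_k-\epsilon_{j,k}\le2\gamma\Delta_j$ for all $j,k$. This is immediate if $j=1$, $k=1$ or $j=k$. If $1\succ j\succ k$, the triangle inequality bounds the left side by $\Delta_j$. If $1\succ k\succ j$, relaxed transitivity bounds each of $\Delta_k$ and $\epsilon_{k,j}$ by $\gamma\Delta_j$. □

*Proof of Observation 2.* In either case, the exceptional outcome requires the fraction of comparisons won by $i$ to deviate from its mean by at least $g/4$ in a given direction. By Hoeffding's inequality, this has probability at most $e^{-Ng^2/8}\le1/(100x)$. □

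We use a standard martingale bound. Here $\mathbf E_t$ is the expectation given everything before step $t$.

**Lemma 1.** *Let $L,\varphi>0$, and let $(\xi_t)$ be adapted with $\varphi|\xi_t|\le1$. With probability at least $1-e^{-L}$, for all $\tau$,*
$$\sum_{t\le\tau}\xi_t\le\sum_{t\le\tau}\big(\mathbf E_t\xi_t+\varphi\,\mathbf E_t\xi_t^2\big)+L/\varphi.$$
*If $0\le\xi_t\le B$, the choice $\varphi=1/B$ bounds the left side by $2\sum_{t\le\tau}\mathbf E_t\xi_t+BL$.*

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\sum_{t\le\tau}(\varphi\xi_t-\varphi\mathbf E_t\xi_t-\varphi^2\mathbf E_t\xi_t^2)$ is a nonnegative supermartingale. Apply Ville's inequality. □

### A.1. Online Setting

In Lemmas 2–4, $W$ is the input of one audit or one call, $m=|W|$, and probabilities are conditional on the past.

**Lemma 2.** *Suppose $1\in W$. Except with probability $2Ke^{-L}$, the audit has the following properties.*

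*(a) Bandit 1 is not deleted.*

*(b) For every $\eta$ such that at least $3m/4$ members of $W$ are near, every $k\in W$ with $\Delta_k\ge g+\lambda_\eta$ is deleted.*

*(c) If there is no alarm, at most $m/x$ members of $W$ have gap at least $g$.*

*(d) If there is an alarm, some bandit has margin above $g/4$ against at least $m/(10x)$ members of $W$.*

*Proof.* The $M$ challenges of a bandit are i.i.d. matches against uniform opponents, and $M\ge24xL$.

By Hoeffding's inequality, a bandit whose probability of losing a challenge is at most $0.3$ is kept, and one whose probability is at least $0.7$ is deleted, except with probability $e^{-0.08M}\le e^{-L}$. Bandit 1 loses with probability at most $0.01$, which gives (a). In (b), definition (2) gives $\epsilon_{j,k}\ge g$ for all near $j$. So $k$ loses with probability at least $0.99\cdot3/4>0.7$.

By the multiplicative Chernoff bounds, a bandit whose probability of winning a challenge is at least $1/(2x)$ triggers the alarm, and one whose probability is at most $1/(8x)$ does not, except with probability $e^{-M/(24x)}\le e^{-L}$. Without an alarm, bandit 1 therefore wins with probability below $1/(2x)$, and Observation 2 gives (c). With an alarm, some bandit wins with probability above $1/(8x)$. Opponents against which its margin is at most $g/4$ account for at most $1/(100x)$ of this, which gives (d).

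We used at most two events per bandit. □

**Lemma 3.** *Fix a call of BET and $j\in W$. Let $\mu_k$ and $v_k$ be the mean and second moment of the gain of $j$ in a bet against $k$. Suppose the numbers $f_k\ge0$, with $f_j=0$, satisfy*
$$\mu_k-72Lv_k\ge f_k-\frac1{2n}\qquad\text{for all }k\in W\setminus\{j\}.\tag{8}$$
*Then, except with probability $e^{-L}$, bandit $j$ survives and*
$$\sum_t\sum_kp_{t,k}f_k\le2m,\qquad\sum_{k\text{ survives}}f_k\le\frac{32m}{n},\tag{9}$$
*where $p_{t,k}$ is the value of $p_k$ at tick $t$.*

*Proof.* Consider the potential
$$\Phi=\frac1{w_j}+\frac1m\sum_kw_k,$$
which starts at 2. Removing another bandit lowers $\Phi$. The tax does not raise it, because $d\Phi/d\nu=1-\sum_kw_k^2/m\le0$ until $\nu$ reaches its chosen value. A bet preserves $\sum_kw_k$, so only bets involving $j$ can raise $\Phi$.

In both modes $n\ge L$, so $|Y|\le\theta+\alpha\le1/(32L)$. If $j$ has wealth $w\ge1/4$ and gains $Y$ at tick $t$, then $\Phi$ changes by
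$$\frac1{w+Y}-\frac1w=-\frac Y{w^2}+\frac{Y^2}{w^2(w+Y)}\le\frac{-Y+8Y^2}{w^2}=:\xi_t.$$
Set $\xi_t=0$ when $j$ does not bet. We have $|\xi_t|\le2|Y|/w^2\le1/L$ and $\xi_t^2\le64Y^2/w^2$. Until it is removed, $j$ bets against $k$ with probability $2w^2p_{t,k}/m$. Hence, by (8),
$$\mathbf E_t\xi_t+L\,\mathbf E_t\xi_t^2\le\frac2m\sum_{k\ne j}p_{t,k}(-\mu_k+72Lv_k)\le\frac1{nm}-\frac2m\sum_kp_{t,k}f_k.$$
Apply Lemma 1 with $\varphi=L$. For every tick $\tau$ that $j$ enters with positive wealth, the potential just before the removal step satisfies
$$0\le\Phi\le4-\frac2m\sum_{t\le\tau}\sum_kp_{t,k}f_k.$$
Thus $w_j\ge1/4$, so $j$ is never removed, and the first bound in (9) follows. A survivor has $p_{t,k}\ge1/(16m)$ at all $nm$ ticks, which gives the second. □

**Lemma 4.** *Suppose $1\in W$.*

*(a) Except with probability $(K+1)e^{-L}$, a light call keeps every $j$ with $\min_k\epsilon_{j,k}\ge-g/512$, including bandit 1. The gaps of its survivors sum to at most $gm/4$, and its regret is $\mathcal O(mL/g)$.*

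*(b) Except with probability $2e^{-L}$, a heavy call keeps bandit 1. At most $2^{15}m/x$ of its survivors have gap at least $g$, and its regret is $\mathcal O(mL\sqrt{xN}+NL\max_{k\in W}\Delta_k)$.*

*Proof.* Orient $Z$ in favor of $j$. Then $\mu_k=2\theta\epsilon_{j,k}+\alpha\mathbf EZ$ and $v_k\le2\theta^2+2\alpha^2\mathbf EZ^2$. Since $144L\theta^2\le1/(4n)$ and $144L\alpha=1/2$,
$$\mu_k-72Lv_k\ge2\theta\epsilon_{j,k}-\frac1{4n}+\alpha\Big(\mathbf EZ-\frac12\mathbf EZ^2\Big).\tag{10}$$

(a) Here $Z=0$, $\theta=2^{-18}g/L$ and $2\theta g/512=1/(4n)$. So (8) holds with $f=0$ for each $j\ne1$ in the statement, and with $f_k=2\theta\Delta_k$ for $j=1$. By (9), the survivors' gaps sum to at most $16m/(n\theta)=gm/4$, and
$$\sum_t\sum_kp_{t,k}\Delta_k\le m/\theta.\tag{11}$$
The regret of a tick is at most 1 and has conditional mean at most $\sum_kp_{t,k}\Delta_k$. By Lemma 1, the regret of the call is at most $2m/\theta+L$.

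(b) Let $j=1$. For $k\ne1$, let $s_k$ and $s_k'$ be the probabilities that bandit 1 wins and loses a match against $k$. The last term of (10) equals $\alpha(s_k-3s_k')/(2N)$. Since $s'_k\le1/(100x)$ and $n=xNL$, we have $3\alpha s'_k/(2N)\le1/(4n)$. Hence (8) holds with
$$f_k=2\theta\Delta_k+\frac{\alpha s_k}{2N}.$$
If $\Delta_k\ge g$, then $f_k\ge\alpha/(3N)$. By (9), at most $96Nm/(\alpha n)\le2^{15}m/x$ such bandits survive.

Inequality (11) holds again, now with $1/\theta=64L\sqrt{xN}$. The regret of a tick is at most $2N\max_{k\in W}\Delta_k$. A bet uses two comparisons on average, so the conditional mean of that regret is at most $2\sum_kp_{t,k}\Delta_k$. Lemma 1 completes the proof. □

Call an execution **clean** if the conclusions of Lemmas 2 and 4 hold in every audit and call. A round has at most $K$ light calls, so the probability that the first failure occurs in round $r$ is at most
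$$\big(2K+2+K(K+1)\big)e^{-L_r}\le3K^2e^{-L_r}\le\frac{\delta}{4r^2}.$$
An execution is therefore clean with probability at least $1-\delta/2$.

For a threshold $\eta$, write $\lambda=\lambda_\eta$ and $h_r=|\{k:\eta<\Delta_k\le16g_r\}|$.

**Lemma 5.** *A clean execution halts and returns bandit 1. For every $\eta$ and every round $r$:*

*(a) $\sum_{k\in W_r}\Delta_k\le g_rm_r$.*

*(b) If $r>1$, at most $2^{15}m_{r-1}/x$ members of $W_r$ have gap at least $2g_r$.*

*(c) Either $m_r\le8h_r$, or every $k\in W_r$ has $\Delta_k<2g_r+\lambda$.*

*Proof.* For $r=1$, all gaps are below $g_1=1/2$, so (a) and (c) hold. Let $r>1$. The last light call of round $r-1$ has input size at most $2m_r$, so Lemma 4(a) gives (a). Lemmas 2(c) and 4(b) give (b).

If at least $3/4$ of $W_{r-1}$ is near, Lemma 2(b) gives the second alternative in (c). Otherwise more than $m_{r-1}/4$ members of $W_{r-1}$ are far. By (a), at most $m_{r-1}/8$ members have gap above $8g_{r-1}=16g_r$. Hence $h_r\ge m_{r-1}/8\ge m_r/8$.

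Finally, round $r$ starts only if $m_r\ge2$, and then (a) forces $g_r\ge\min_{k\ge2}\Delta_k/2$. So there are finitely many rounds, and bandit 1 is kept in all of them. □

Call a light call **sheltered** if $\lambda\le g/512$ in its round and at least half of its input is near. Every near $j$ satisfies $\epsilon_{j,k}\ge-\lambda$ for all $k$. In a clean execution, a sheltered call therefore keeps all its near bandits, and is the last call of its round. The next lemma charges its far regret to the wealth held by far bandits.

**Lemma 6.** *Outside an event of probability $\delta/2$, a clean execution satisfies the following for every $r_0$ and every $\eta$ for which some bandit is far. The total far regret of the sheltered calls in rounds $r\le r_0$ is*
$$\mathcal O\Bigg(\frac{L_1}{\Delta_\circ}+\sum_{r}\Big(\frac{s_rL_r}{g_r}+\frac{\lambda m_rL_r}{g_r^2}\Big)\Bigg).$$
*Here $\Delta_\circ$ is the smallest far gap, the sum is over rounds $r\le r_0$ with a sheltered call, and $s_r$ counts the far bandits in that call's input.*

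*Proof.* Fix $\eta$. Whether a call is sheltered is determined when it starts, so we may treat the ticks of all sheltered calls as one adapted sequence. Let $S_t=1$ if a near bandit beats a far one at tick $t$, let $S_t=-1$ if the reverse happens, and let $S_t=0$ otherwise. Put
$$P_t=\sum_{j\text{ near}}p_{t,j},\qquad F_t=\sum_{k\text{ far}}p_{t,k}\Delta_k.$$
By (2),
$$\mathbf E_tS_t\ge4P_t\sum_{k\text{ far}}p_{t,k}(\Delta_k-\lambda),\qquad\mathbf E_tS_t^2=2P_t\sum_{k\text{ far}}p_{t,k}.$$
Therefore $\mathbf E_tS_t-\Delta_\circ\mathbf E_tS_t^2\ge2P_tF_t-4\lambda$. In a clean execution all near bandits survive, so $P_t\ge1/32$. Lemma 1, applied to $-S_t$ with $\varphi=\Delta_\circ$ and $L=L_1$, gives for every prefix of the sequence
$$\sum_t\Big(\frac{F_t}{16}-4\lambda\Big)\le\sum_tS_t+\frac{L_1}{\Delta_\circ}.$$

Within the call of round $r$, the total far wealth starts at $s_r$ and stays nonnegative. The bet at tick $t$ lowers it by $\theta S_t$, and taxes and removals never raise it. So the $S_t$ of that call sum to at most $s_r/\theta=2^{18}s_rL_r/g_r$. The call has $\mathcal O(m_rL_r/g_r^2)$ ticks. This proves the stated bound for $\sum_tF_t$.

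The far regret of a tick is at most 1 and has conditional mean at most $F_t$. By Lemma 1, its sum is at most $2\sum_tF_t+L_1$.

Both applications of Lemma 1 depend on $\eta$ only through the far set, for which there are fewer than $K$ choices. The total failure probability is at most $2Ke^{-L_1}\le\delta/2$. □

*Proof of Theorem 1.* With probability at least $1-\delta$, the execution is clean and the conclusion of Lemma 6 holds. Fix $T$ and $\eta$. Near bandits contribute at most $\eta T$, so it remains to bound the far regret, and we may assume some bandit is far.

Let $a=x^{3/2}\log(2x)$. The audit of round $r$ has length
$$D_r=M_rN_rm_r=\Theta(am_rL_r/g_r^2).$$
Put $D_0=0$ and $B_r=ah_rL_r/g_r$.

**Audits.** Each bandit appears exactly $2M_rN_r$ times in audit $r$. The far regret of the audit is thus $M_rN_r$ times the sum of the far gaps in $W_r$. If $m_r\le8h_r$, this is $\mathcal O(B_r)$ by Lemma 5(a).

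Otherwise, the far gaps of size at most $16g_r$ still contribute $\mathcal O(B_r)$. A larger gap can occur only for $r>1$, and by Lemma 5(c) it satisfies $\Delta_k<\Delta_k/8+\lambda$, so $\Delta_k<2\lambda$. By Lemma 5(b) there are $\mathcal O(m_{r-1}/x)$ such gaps. Since $M_rN_r=\mathcal O(M_{r-1}N_{r-1})$, the far regret of audit $r$ is in all cases
$$\mathcal O(B_r+\lambda D_{r-1}/x).\tag{12}$$

**Unsheltered calls.** The input sizes of successive light calls at least halve, and $\max_{k\in W_r}\Delta_k\le g_rm_r$ by Lemma 5(a). By Lemma 4, all calls of round $r$ together have regret
$$\mathcal O\Big(\frac{a\,m_rL_r}{x\,g_r}\Big)=\mathcal O(g_rD_r/x).\tag{13}$$
We claim that the heavy call and the unsheltered light calls have regret
$$\mathcal O(B_r+\lambda D_r/x).\tag{14}$$
If $m_r\le8h_r$ or $\lambda>g_r/512$, this follows from (13). Otherwise, Lemma 5(c) shows that $W_r$ has at most $h_r$ far members, and there are two cases.

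- If the alarm is raised, at least $m_r/(10x)$ members of $W_r$ lose to some bandit by a margin above $g_r/4>\lambda$. None of them is near. So $m_r\le10xh_r$, and (13) is $\mathcal O(B_r)$.
- If not, there is no heavy call. An unsheltered light call has a far majority, so its input size is at most $2h_r$. These sizes at least halve, and Lemma 4(a) bounds the total regret by $\mathcal O(h_rL_r/g_r)$.

**Sheltered calls.** In a round with a sheltered call, either alternative of Lemma 5(c) gives $s_r\le8h_r$. Also $m_rL_r/g_r^2=\mathcal O(D_r/x)$. So each summand in Lemma 6 is bounded by (14).

**Summation.** Let $r_0$ be the number of audits completed by time $T$, so that $\sum_{r\le r_0}D_r\le T$. Each of the first $T$ comparisons belongs to a round $r\le r_0$, belongs to audit $r_0+1$, or compares bandit 1 with itself. By (12), (14) and Lemma 6, the far regret is
$$\mathcal O\Big(\sum_{r\ge1}B_r+\frac{L_1}{\Delta_\circ}+\frac{\lambda T}{x}\Big).$$
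A far bandit $k$ is counted in $h_r$ only for $r\le r_k:=\lfloor\log_2(16/\Delta_k)\rfloor$. Hence
$$\sum_rB_r\le32a\sum_{k\text{ far}}\frac{L_{r_k}}{\Delta_k}.$$
The right side also dominates $L_1/\Delta_\circ$, and $L_{r_k}=\mathcal O(\log(K\log(4/\Delta_k)/\delta))$. This proves (4). □

*Proof of Corollary 1.* If some far gap is below $1/T$, then $H_\eta>T$ and the bound for that $\eta$ is trivial. Otherwise each logarithm in the sum in (4) is $\mathcal O(\log T)$, and Observation 1 gives (5). Substituting for $x$ gives (6) and (7). □

### A.2. Lower Bound

*Proof of Theorem 2.* Let $m=q\lceil x^{5/2}\rceil$ and $c=2^{-12}$. Define $g>0$ by $g^2T=cmx^{3/2}$, so that $g\le1/64$. Put
$$\eta=g/\gamma,\qquad d=g/\sqrt x,\qquad Q=\frac T{2\sqrt x},\qquad\Gamma=gT/x.$$
Note that $\eta\le d\le g$.

**Instances.** Split the bandits into a set $V$ of size $m$ and groups $U_1,\dots,U_x$ of size $q$, whose union is $U$. Give each $v\in V$ a hidden, independent, uniform label $z_v\in\{1,\dots,x\}$, and let $V_i=\{v:z_v=i\}$.

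In the reference model $P_0$, every member of $U_i$ beats every member of $V_i$ by margin $g$, and all other margins are zero. We modify $P_0$ in two ways.

- In $A_u$, for $u\in U_i$, bandit $u$ also beats every other bandit outside $V_i$ by $\eta$. The order is $u\succ U_i\setminus\{u\}\succ V_i\succ U\setminus U_i\succ V\setminus V_i$.
- In $A'_v$, for $v\in V$, bandit $v$ instead beats all of $U$ by $d$ and the rest of $V$ by $\eta$. The order is $v\succ U\succ V\setminus\{v\}$.

Order each block arbitrarily. All nonzero margins agree with these orders. Relaxed transitivity holds because each suboptimal bandit has gap at least $g/\gamma$ and each margin is at most $g$. The triangle inequality needs checking only when $j\succ k$ are both suboptimal and $\Delta_j<\Delta_k$. This happens only in $A_u$, with $j\in U_i$ and $k\in V_i$, and there $\epsilon_{j,k}=g=\Delta_k$. We remove the zero margins at the end.

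In $A_u$ we have $H_\eta\le|V_i|/g$, whose mean over the labels is $m/(xg)$. In $A'_v$ we have $H_\eta\le qx/d\le m/(xg)$. In either model, the mean of the target quantity $x^{3/2}H_\eta+(\gamma/x)\eta T$ is therefore at most
$$m\sqrt x/g+\Gamma=(1+1/c)\,\Gamma\le2^{13}\Gamma.\tag{15}$$
We will find a model whose expected regret, averaged over the labels, is at least $\Gamma/64$.

**Records.** Cut the run after $T$ comparisons, or as soon as the learner requests a comparison that would bring the number involving $U$ above $Q$. Let $E$ be the event that the second rule applies. The *record* consists of the labels, the learner's random seed, and the history up to the cut. On $E$ it includes the last request but not its outcome.

All winning probabilities lie in $[1/4,3/4]$. A comparison whose margin differs by $s$ between two models therefore contributes at most $6s^2$ to the KL divergence. By the chain rule, the divergence between the laws of the record is the expected sum of these contributions under the first model.

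**Case 1: $P_0(E)\ge1/2$.** Let $C_v$ count the recorded comparisons between $v$ and $U$, and let $C'_v$ count all recorded comparisons involving $v$. Since $\sum_vC_v\le Q$ and $\sum_vC'_v\le2T$, at least half of all $v\in V$ satisfy
$$C_v\le4Q/m,\qquad C'_v\le8T/m.\tag{16}$$
So for some fixed $v$, the event $E_v$ that both $E$ and (16) hold has $P_0(E_v)\ge1/4$.

Also cut the record at any request that would violate (16) for this $v$. The shorter record still determines $E_v$. Under $A'_v$ the run is independent of $z_v$, so the expected number of recorded comparisons between $v$ and $U_{z_v}$ is at most $4Q/(mx)$. Therefore
$$\mathrm{KL}(A'_v\,\|\,P_0)\le6\Big[\Big(\frac{(2g)^2}{x}+d^2\Big)\frac{4Q}m+\eta^2\frac{8T}m\Big]=6\Big[10c+\frac{8cx^{3/2}}{\gamma^2}\Big]\le108c.$$
By Pinsker's inequality, $E_v$ has probability at least $1/4-\sqrt{54c}\ge1/8$ under $A'_v$. On $E_v$, more than $Q$ comparisons involve $U$, so the regret is at least $dQ/2=\Gamma/4$. The mean regret is at least $\Gamma/32$.

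**Case 2: $P_0(E)<1/2$.** The model $A_u$ changes only margins involving $u$, each by at most $\eta$. A comparison involves at most two members of $U$. Using $m\le2qx^{5/2}$ and $x^{7/2}\le\gamma^2$,
$$\sum_{u\in U}\mathrm{KL}(P_0\,\|\,A_u)\le12\eta^2Q=6cmx/\gamma^2\le12cq.$$
Let $\ell_u$ be the likelihood ratio of the record under $A_u$ relative to $P_0$. Squared Hellinger distance is at most KL divergence, so
$$P_0(\ell_u<1/4)\le4\,\mathbf E_0\big(1-\sqrt{\ell_u}\big)^2\le4\,\mathrm{KL}(P_0\,\|\,A_u).$$
By Markov's inequality, the probability that more than $q/2$ members of $U$ have $\ell_u<1/4$ is at most $96c<1/4$. Thus, with $P_0$-probability at least $1/4$, the event $E$ fails and every group $U_i$ has at least $q/2$ members with $\ell_u\ge1/4$.

Let $J_i$ count the appearances of members of $V_i$ in the record. When $E$ fails, at least $T-Q\ge T/2$ comparisons lie entirely within $V$, so $\sum_iJ_i\ge T$. Under $A_u$ with $u\in U_i$, the regret is at least $gJ_i/2$. Averaged over $u\in U$, the mean regret is at least
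$$\frac1{qx}\,\mathbf E_0\Big[\mathbf 1_{E^c}\sum_i\sum_{u\in U_i}\ell_u\,\frac{gJ_i}2\Big]\ge\frac1{qx}\cdot\frac14\cdot\frac q2\cdot\frac14\cdot\frac{gT}2=\frac\Gamma{64}.$$

**Completing the proof.** In either case, (15) shows that some model and some labeling have expected regret at least $2^{-19}$ times the target quantity. Replace each zero margin between distinct bandits by a small $\zeta>0$, directed along the stated order. The gaps do not change and both properties of Section 3.1 persist, so the instance is $\gamma$-relaxed. For fixed $T$ the expected regret is continuous in $\zeta$, so a small enough $\zeta$ loses at most a factor of 2. □
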